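# A short proof of the pseudoconcavity criterion for the sum of a linear and a linear fractional function

Claude

*Autonomous unpublished manuscript*

**Abstract**

Carosi and Martein determined when the sum of a linear and a linear fractional function, with nonconstant denominator, is pseudoconcave on the whole open half-space where the denominator is positive. We give a shorter proof of their theorem, which starts from the definition and yields necessity and sufficiency together. Along a half-line issuing from the boundary of the half-space, the function is a constant plus $at+b/t$. The coefficient $a$ depends only on the direction and $b$ only on the starting point, and the two conditions of the theorem are read off from their signs.

**Key words:** Fractional programming, pseudoconcavity, quasiconcavity.

**2000 Mathematics Subject Classification** 90C32, 26B25

## 1 Introduction

Adding a linear term to a linear fractional function can create local maxima that are not global. Pseudoconcavity rules these out, so it is useful to recognize it from the coefficients. The generalized concavity of such sums was studied by Schaible [5], and a textbook account of fractional functions from this point of view is given in [3, Chapter 7]. Carosi and Martein [4, Theorem 2.1] showed that pseudoconcavity on the half-space where the denominator is positive occurs in exactly two cases, and they based their simplex-like algorithms on this classification.

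As observed in [4], the classification can be derived from the results of Cambini, Crouzeix and Martein [2] on the ratio of a quadratic and an affine function. The proof in [4] is more elementary, and it is the simplest earlier one known to us. It quotes from [1] a test for pseudoconcavity in terms of critical points on segments. Necessity is split according to whether the linear part of the numerator is proportional to that of the denominator. In the nonproportional case, a base point is built from two auxiliary vectors and two suitably large parameters. In each case a local minimum is then found by means of limits and a second derivative. Sufficiency is checked separately for each of the two conditions.

In this note we keep from [4] the idea of restricting the function to lines, but we parametrize each line from the point where the denominator vanishes. The restriction then becomes a constant plus $at+b/t$, with $a$ and $b$ governed by independent choices, and the theorem follows by one chain of equivalences. The one-variable function itself appears in [4, Section 4.1], for the special case in which all the coefficient vectors are proportional. Our contribution is to use it for arbitrary coefficients, which removes the need for the quoted test, the construction of a base point and the split of the necessity proof.

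## 2 On the pseudoconcavity of a linear plus linear fractional function

Let $h,c,d\in\mathbb R^n$ with $d\neq0$, let $c_0,d_0\in\mathbb R$, and set

$$f(x)=h^Tx+\frac{c^Tx+c_0}{d^Tx+d_0},\qquad x\in H=\{x\in\mathbb R^n:\ d^Tx+d_0>0\}. \tag{2.1}$$

A differentiable function $g$ on an open convex set is *pseudoconcave* if $g(x)<g(y)$ implies $(y-x)^T\nabla g(x)>0$. This condition involves only the values of $g$ on the line through $x$ and $y$. Hence $g$ is pseudoconcave if and only if all its restrictions to lines are, in any affine parametrization.

We will use the two hyperplanes

$$Z=\{z\in\mathbb R^n:\ d^Tz+d_0=0\},\qquad U=\{u\in\mathbb R^n:\ d^Tu=1\}.$$

For every $z\in Z$ and $u\in U$, the denominator at $z+tu$ equals $t$. This point therefore belongs to $H$ exactly when $t>0$, and

$$\varphi(t)=f(z+tu)=(h^Tz+c^Tu)+at+\frac bt,\qquad a=h^Tu,\quad b=c^Tz+c_0. \tag{2.2}$$

**Theorem 2.1** (Carosi and Martein [4]) *The function $f$ in (2.1) is pseudoconcave on $H$ if and only if at least one of the following holds:*

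*i) $h=\alpha d$ for some $\alpha\le0$;*

*ii) $c=kd$ for some $k\in\mathbb R$ with $c_0-kd_0\le0$.*

**Proof** On a line parallel to $Z$ the denominator is constant, so $f$ is affine and hence pseudoconcave. Every other line can be written as $z+tu$ with $z\in Z$ and $u\in U$. Thus $f$ is pseudoconcave if and only if all the functions (2.2) are pseudoconcave on $t>0$.

If $b\le0$, then $\varphi$ is concave, and if $a\le0<b$, then $\varphi'(t)=a-b/t^2<0$ for all $t>0$. In both cases $\varphi$ is pseudoconcave. If $a>0$ and $b>0$, it is not, because $\varphi'(\sqrt{b/a})=0$ while $\varphi$ is unbounded above.

So $f$ is pseudoconcave exactly when no pair $(z,u)$ makes both $a$ and $b$ positive. Since $a$ depends only on $u$ and $b$ only on $z$, this means that

$$h^Tu\le0\ \text{ for all }u\in U\qquad\text{or}\qquad c^Tz+c_0\le0\ \text{ for all }z\in Z. \tag{2.3}$$

A linear function that is bounded above on $U$ or on $Z$ must vanish on every direction orthogonal to $d$, so its coefficient vector is a multiple of $d$. For $h=\alpha d$ we have $h^Tu=\alpha$ throughout $U$, and for $c=kd$ we have $c^Tz+c_0=c_0-kd_0$ throughout $Z$. The two alternatives in (2.3) are therefore i) and ii). □

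The next example shows how (2.2) locates a failure of pseudoconcavity.

**Example 2.1** *Take the function $f(x_1,x_2)=x_1-x_2+\frac{2x_1+7x_2+6}{x_1+x_2+1}$ of [4, Example 2.1]. The choice $z=(-1,0)$, $u=(1,0)$ gives $\varphi(t)=1+t+4/t$. This restriction has a critical point at $t=2$, although $\varphi(2)=5<6=\varphi(1)$.*

The same formula settles concavity and quasiconcavity, the latter meaning that all upper level sets are convex.

**Corollary 2.1** *The function $f$ in (2.1) is quasiconcave on $H$ if and only if it is pseudoconcave on $H$. It is concave on $H$ if and only if ii) holds.*

**Proof** Both quasiconcavity and concavity can be tested on lines, and lines parallel to $Z$ impose no condition. If $f$ is pseudoconcave, each function (2.2) is concave or decreasing, hence quasiconcave. Otherwise one of them has $a,b>0$ and tends to $+\infty$ both as $t\to0^+$ and as $t\to+\infty$, so it is not quasiconcave. Finally, (2.2) is concave exactly when $b\le0$, and requiring this for all $z\in Z$ is condition ii). □

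**Remark 2.1** *That ii) implies concavity, while i) need not, was already noted in [4, Remark 2.1].*

## 3 Conclusion

We have proved the criterion of Carosi and Martein in full, including the cases $\alpha=0$ and $c_0-kd_0=0$, using only the definition of pseudoconcavity and elementary facts about $at+b/t$ and about linear functions on hyperplanes. The proof also explains why the criterion consists of two alternatives. Pseudoconcavity on $H$ fails precisely when $f$ tends to $+\infty$ at both ends of some half-line issuing from the boundary. Condition i) prevents this at infinity, and condition ii) prevents it at the boundary.
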